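# Broken Ergodicity between the Peaks of the Crowded Time Horizon Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Time Horizon Minority Game with memory $m$ has been observed to lock into deterministic cycles at one horizon $\tau$ in every $2^{m+1}$. We show that locked states exist far more widely if the lengths of runs of $m$ or more equal outcomes may fluctuate. Take real histories, $m\ge3$, and $N\ge 4096\,m2^m$ agents, each with two random strategies from the full strategy space. With probability at least $1-2^{-4m}$, a fraction $\frac14-2^{-m-1}$ of all large horizons have locked classes, in numbers exponential in $\tau$ at fixed $m$. At these horizons the game's Markov chain is not ergodic, and no Markov model of subexponential size reproduces it from all initial states. Conversely, for fixed $m$ and $N\to\infty$, half of all horizons admit no locked class. For about $2^{m/2}$ horizons per period, we also show that several locked classes are reached with positive probability from zero initial scores.

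## 1 Introduction

The Minority Game [1] is a basic model of competition for a limited resource. Its $N$ agents repeatedly choose between two options, using strategies that are drawn once (the quenched disorder $\Omega$) and that respond to the last $m$ outcomes. Hart, Jefferies and Johnson [2] introduced the Time Horizon Minority Game (THMG), in which strategies are scored over the last $\tau$ steps only. They wrote it as a Markov chain on $2^{m+\tau}$ states, and computed the volatility for a given $\Omega$ by equating time and ensemble averages. The only failure of ergodicity they report is at $\tau=2P\lambda-1$, where $P=2^m$ and $\lambda$ is an integer. There the volatility peaks and the game locks into deterministic cycles.

The chain was later decomposed into weighted cycles [3]. For unlimited score memory, Euler circuits of the de Bruijn graph and the alternation of outcomes after a given history were studied in Refs. [4–6]. For exponentially discounted scores and random histories, it has been argued that finite score memory restores ergodicity [7]. We know of no published result on the closed classes of the THMG between its peaks.

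In this paper we ask how far the exceptional horizons extend. Write
$$\tau=2P\lambda-1-\ell,\qquad \lambda\ge1,\quad 0\le\ell\le 2P-1, \tag{1}$$
so that the peaks are at $\ell=0$. Call a closed irreducible class of the chain *locked* if, within it, the next outcome is certain whenever the current history differs from $0^m$ and $1^m$. We take $m\ge3$, real histories, and two random strategies per agent from the full strategy space. The following then hold with high probability over $\Omega$.

* If $N\ge4096\,mP$, there are at least $2^{\lambda-P^2/8}/\tau$ locked classes whenever $\ell\le P/2-2$ and $\lambda\ge P^2/8$ (Theorem 1).
* If $N\ge4096\,mP$ and $\ell(\ell-1)\le P-5$, several locked classes can be reached from zero initial scores, for every $\lambda$ (Theorem 2).
* If $N\to\infty$ at fixed $m$, there is no locked class for any $\ell\ge P$ (Theorem 3).

For large populations, the proportion of horizons with a locked class therefore lies between $\frac14-\frac1{2P}$ and $\frac12$. The peaks account for only $\frac1{2P}$.

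The main ingredient is a periodic binary sequence with two properties. It contains all non-constant words of length $m+1$ equally often, and occurrences of the same word of length $m$ are at least $P/2-1$ steps apart. Apart from the two omitted words, the first property defines multi de Bruijn sequences [8]. The second defines constrained de Bruijn sequences [9]. We need both at once. Euler tours without short subcycles are known to exist in simple Eulerian graphs of large minimum degree [10], but here the out-degree is two.

Section 2 reduces the crowded THMG to a rule for a walk on the de Bruijn graph. Section 3 constructs the sequences and shows that they trap the game. Section 4 proves the three theorems, and Section 5 concludes.

## 2 The crowded Time Horizon Minority Game

Throughout, $m\ge3$, $\tau\ge1$ and $N$ is odd. The histories $\mu\in\{0,1\}^m$ are the vertices of the de Bruijn graph. The edge $(\mu,x)$ leads to the history obtained by appending the outcome $x$ and dropping the oldest bit. There are $2P$ edges. Two of them are *loops*, at the *constant* histories $\mathbf 0=0^m$ and $\mathbf 1=1^m$. The other edge leaving a constant history is its *exit*.

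As in Ref. [2], a state is a *$\mu$-path*: a walk of $\tau$ edges ending at the current history $\mu$. Let $c(e)$ count its uses of the edge $e$, and put
$$q_\nu=c(\nu,1)-c(\nu,0). \tag{2}$$
A strategy is a vector $a\in\{\pm1\}^P$, where $a^\nu=1$ predicts the outcome 1 after $\nu$. Its score is $a\cdot q$.

Each agent draws two strategies independently and uniformly. She plays the one with the higher score, and tosses a fair coin if they are tied. The attendance $A$ is the sum of the actions. The outcome is 0 if $A>0$ and 1 if $A<0$. One step of the game appends the resulting edge to the $\mu$-path and then deletes the oldest edge. A game started from zero scores deletes nothing during its first $\tau$ steps.

For given $\Omega$, the law of the outcome depends only on $(q,\mu)$. Call this pair *regular* if the outcomes of positive probability are exactly those $x$ for which
$$c(\mu,x)\le c(\mu,1-x). \tag{3}$$
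At a regular pair the game takes the less used edge. It can take either edge when $q_\mu=0$, which we call a *tie*. For unlimited score memory, a rule of this kind appears as an approximation in Ref. [4] and for complete populations in Ref. [5]. We need it for random populations and for every result of the coin tosses.

**Lemma 1.** (a) A given pair with $|q_\nu|\le1$ at all non-constant $\nu$ fails to be regular with probability at most $2e^{-N/(512P)}$.

(b) For fixed $m$, the probability that all pairs are regular tends to 1 as $N\to\infty$.

*Proof.* Fix $\epsilon=\pm1$ with $\epsilon q_\mu\ge0$. For each agent define $Y=\pm1$ as follows. If $q_\mu\ne0$, then $Y=1$ means that all her top-scoring strategies play $\epsilon$. If $q_\mu=0$, it means that at least one does. When the sum of the $Y$ is positive, the event $\operatorname{sgn}A=\epsilon$ is certain in the first case and possible in the second.

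For an agent with strategies $a,a'$, put $\xi=(a-a')/2$ and $Z=\sum_{\nu\ne\mu}\xi^\nu q_\nu$. Given $\xi^\mu=0$, the mean of $Y$ is zero. Given $\xi^\mu\ne0$, the strategy that plays $\epsilon$ leads by $2(|q_\mu|+\epsilon\xi^\mu Z)$, so $Y=1$ whenever $\epsilon\xi^\mu Z\ge0$. Since $Z$ is symmetric and independent of $\xi^\mu$,
$$\mathbb E\,Y\ge\tfrac12\Pr(Z=0). \tag{4}$$

In case (a), requiring $\xi$ to vanish at the constant histories gives
$$\Pr(Z=0)\ge\frac14\binom{2P}{P}4^{-P}\ge\frac1{8\sqrt P}.$$
By Hoeffding's inequality, $\Pr(\sum Y\le0)\le e^{-N(\mathbb EY)^2/2}\le e^{-N/(512P)}$. There are at most two values of $\epsilon$.

For (b), we always have $\Pr(Z=0)\ge2^{-P}$. Regularity depends on $q$ only through the signs of $\xi\cdot q$ for $\xi\in\{0,\pm1\}^P$. A union bound over the finitely many sign patterns and histories finishes the proof. ∎

## 3 Templates on the de Bruijn graph

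A *template* of multiplicity $\lambda$ and spacing $\delta$ is a loop-free walk $W$, with edges $w_i$ for $i\in\mathbb Z$, such that:

* $W$ has period $L=(2P-2)\lambda$ and uses each non-loop edge $\lambda$ times per period;
* any two visits to the same history are at least $\delta$ steps apart.

Necessarily $\delta\le P$. Templates are *distinct* if they are not shifts of each other.

Let $\tau$ be as in Eq. (1), and let $W$ have multiplicity $\lambda$ and spacing $\ell+1$. Call $d(e)=\lambda-c(e)$ the *debt* of an edge, and say that $e$ is *owed* if $d(e)>0$. The debts sum to $\ell+1$. Let $\mathcal C(W)$ be the set of $\mu$-paths such that:

1. erasing the loops leaves a segment of $W$ with at most $L$ edges;
2. both loops have non-negative debt;
3. some edge leaving the current history is owed.

Write the segment in condition 1 as $w_{i+k-L},\dots,w_{i-1}$. The non-loop debts are then given by the *owed segment*
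$$w_i,\dots,w_{i+k-1},\qquad 0\le k\le\ell+1. \tag{5}$$
By the spacing condition, these edges leave different histories. Hence Lemma 1(a) applies to every pair $(q,\mu)$ arising in $\mathcal C(W)$. The pair is determined by the owed segment, including its starting history, and the two loop debts.

**Lemma 2.** Suppose that all pairs arising in $\mathcal C(W)$ are regular. Then the game never leaves $\mathcal C(W)$, and its trajectory with loops erased follows $W$ for ever. Every closed class inside $\mathcal C(W)$ is locked. If $\lambda\ge2$, the set is non-empty.

*Proof.* By Eq. (3) the game takes an edge of largest debt, and by condition 3 this edge is owed. It is therefore an owed loop or $w_i$, since no other edge in Eq. (5) leaves the current history. At a non-constant history it must be $w_i$. Conditions 1 and 2 survive both the appending and the deletion.

Consider condition 3 after the step. If the new owed segment is non-empty, its first edge leaves the current history. If it is empty, the deleted edge was a loop, and that loop is now owed. The new $\mu$-path begins at the history of this loop and consists of a full period of $W$ with loops inserted. It therefore also ends there, and condition 3 holds.

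Finally, if $\lambda\ge2$, any segment of $L-\ell-1$ edges visits both constant histories, because the rest of the period leaves each at most once. Inserting $\lambda$ loops at each gives a member of $\mathcal C(W)$. ∎

Every $\mu$-path in $\mathcal C(W)$ contains non-loop edges, so a trajectory determines $W$ up to a shift. Distinct templates that satisfy the hypothesis of Lemma 2 thus give disjoint closed sets.

We now construct templates of large spacing. A *switch* is a non-constant word $z$ of length $m-1$. There are $2r$ switches, where $r=P/4-1$. A *routing* is a permutation $f$ of the $n=P-2$ non-constant histories which maps $\{0z,1z\}$ onto $\{z0,z1\}$ for each switch $z$, and which uses the two *bypass* edges
$$10^{m-1}\to0^{m-1}1,\qquad 01^{m-1}\to1^{m-1}0.$$

Each switch has two settings, and $f^z$ denotes $f$ with the setting at $z$ reversed. This reversal merges two cycles of $f$ if $0z$ and $1z$ lie on different cycles. Otherwise it splits their cycle and separates them. A *tour* is a routing with a single cycle, and a *lap* is $n$ consecutive steps of a tour.

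Let $F$ be the linear shift register of a primitive polynomial $h$ of degree $m$ over $\mathbb F_2$. It fixes $\mathbf0$ and permutes the other histories in a single cycle $U^*$ [11]. The complemented register $\bar F\mu=F(\mu+\mathbf1)+\mathbf1$ fixes $\mathbf1$ and has a single further cycle $V^*$. Since $F\mathbf1\ne\mathbf1$, we have $\bar F\mu\ne F\mu$ for every $\mu$. So $U^*$ and $V^*$ partition the non-loop edges. Bypassing the constant history on each gives two tours $U$ and $V$ that differ at every switch.

Equal numbers of laps of $U$ and $V$ use both settings of each switch equally often. An abrupt change from $U$ to $V$ may, however, revisit a history too soon. We shall instead change two switches at a time, a move known as a cross-join [12]. The next lemma lets us do so without losing the balance. It is a case of the strong exchange property of even delta-matroids [13,14], and we include a direct proof.

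**Lemma 3.** If tours $f$ and $g$ differ at a switch $y$, then they differ at another switch $z$ such that $f^{yz}$ and $g^{yz}$ are both tours.

*Proof.* Each of $f^y$ and $g^y$ has two cycles. Let $\alpha$ be the indicator of one cycle of $f^y$, and $\beta$ that of one cycle of $g^y$. Since $f^y$ is a permutation preserving $\alpha$,
$$\sum_\mu\alpha(\mu)\,[\beta(\mu)-\beta(f^y\mu)]=0. \tag{6}$$
The terms with $f^y\mu=g^y\mu$ vanish. At a switch $z$ where the routings differ, $f^y(0z)=g^y(1z)$ and $f^y(1z)=g^y(0z)$. Its two terms therefore add up to
$$[\alpha(0z)-\alpha(1z)]\,[\beta(0z)-\beta(1z)].$$
This equals $\pm1$ at $z=y$, so it is non-zero at another such $z$. Reversing that switch merges the two cycles of $f^y$, and also those of $g^y$. ∎

**Lemma 4.** Let tours $f$ and $g$ differ at exactly two switches. There is a *junction* history with the following property. In the two infinite *junction walks*, which follow one of the tours up to a visit to the junction and the other tour afterwards, visits to the same history are at least $n/2$ steps apart.

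*Proof.* Cut $f$ at the four edges where it differs from $g$, obtaining blocks of histories $B_1B_2B_3B_4$ in cyclic order. Since $g$ is a tour, the cuts belonging to the two switches alternate, and $g$ has the cyclic order $B_1B_4B_3B_2$.

One of $B_1\cup B_2$ and $B_3\cup B_4$ has at least $n/2$ elements. So does one of $B_2\cup B_3$ and $B_4\cup B_1$. These two unions share a block. Rotate the labels so that it is $B_1$, and choose the junction in $B_1$. The two walks are
$$\cdots B_2B_3B_4\,B_1\,B_4B_3B_2\cdots\qquad\text{and}\qquad\cdots B_4B_3B_2\,B_1\,B_2B_3B_4\cdots.$$
Their shortest returns take $|B_4|+|B_1|$ and $|B_2|+|B_1|$ steps. ∎

**Proposition 5.** Let $\lambda\ge\lambda_0=P^2/8$. There are at least $2^{\lambda-\lambda_0}/L$ distinct templates of multiplicity $\lambda$ and spacing $P/2-1$. Over all $\lambda$ together, these templates contain at most $12P^4$ different segments of at most $P/2-1$ edges, counting single histories as segments.

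*Proof.* Put $U_0=U$. For $i=1,\dots,r$, apply Lemma 3 to $U_{i-1}$ and $V$. This gives a pair $p_i$ of switches at which they differ, and tours $U_i=U_{i-1}^{p_i}$ and $V_i=V^{p_i}$. The pairs partition the switches, and $U_r=V$.

Form a tree consisting of the path $U_0,\dots,U_r$, rooted at $U_0$, with leaves $V_1,\dots,V_r$ attached to $U_r$. Different nodes may carry the same tour. Fix a junction for each of the $2r$ edges of the tree. Allot $u_i$ laps to $U_i$ and $v_j$ laps to $V_j$, where
$$u_0=\lambda_0-3r,\quad u_i=3\ \ (0<i<r),\quad u_r=\lambda_0+3-\tfrac32r(r+1),\quad v_j=3(r-j+1). \tag{7}$$
The total is $2\lambda_0$. At a switch in $p_j$, the number of laps with the setting of $U$ is
$$u_0+\dots+u_{j-1}+v_j=\lambda_0. \tag{8}$$
Since $\lambda_0=2(r+1)^2$, every node with $j$ children receives at least $2j+1$ laps.

Start with the laps of $U_0$ and work down the tree. Insert all the laps of the $i$th child of a node when lap $2i$ of that node visits their junction. This gives a closed walk in which the tour changes only at the appropriate junctions, at times at least $n$ steps apart.

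Now put $K=\lambda-\lambda_0$ and $V_0=V$, and choose $b\in\{0,1\}^K$. At the change from the root to its child, insert one lap each of $U_{b_1},\dots,U_{b_K}$. At the change from $U_r$ to the leaf $V_1$, insert one lap each of $V_{b_1},\dots,V_{b_K}$. The tours $U_{b_i}$ and $V_{b_i}$ differ at every switch, so each setting is now used $\lambda$ times. Changes of tour still occur at junctions, at least $n$ steps apart. Every segment of at most $n/2$ edges therefore lies in a junction walk, and Lemma 4 gives spacing $n/2=P/2-1$.

Each bypass edge has been used $2\lambda$ times. Reroute every second use through the corresponding constant history. Every non-loop edge is now used $\lambda$ times. No return has become shorter, and visits to $\mathbf0$ or $\mathbf1$ directly follow visits to $10^{m-1}$ or $01^{m-1}$. The spacing is thus preserved. Different $b$ give different walks from the same starting point, and each walk has at most $L$ shifts.

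It remains to count segments. There are $4r<P$ junction walks, each with fewer than $3P$ different segments of $P/2-1$ edges. Such a segment uses each bypass at most once, so it has at most four rerouted versions. Each version has at most $P^2$ subsegments. Every template segment of at most $P/2-1$ edges arises in this way. ∎

## 4 Results

Put $\eta=P^7e^{-N/(512P)}$. If $N\ge4096\,mP$, then $\eta\le P^{-4}$.

**Theorem 1.** With probability at least $1-\eta$ over $\Omega$, the following holds simultaneously for all $\lambda\ge P^2/8$ and $0\le\ell\le P/2-2$. The THMG with horizon $\tau=2P\lambda-1-\ell$ has at least $2^{\lambda-P^2/8}/\tau$ locked classes.

*Proof.* Use the templates of Proposition 5. In the sets $\mathcal C(W)$ there are at most $12P^4$ owed segments, and each loop debt takes at most $P/2$ values. Hence at most $3P^6$ pairs $(q,\mu)$ arise, over all $\lambda$ and $\ell$ together. By Lemma 1(a) they are all regular, except with probability at most $6P^6e^{-N/(512P)}\le\eta$.

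By Lemma 2, distinct templates then give disjoint, non-empty closed sets, each containing a locked class. Finally, $L\le\tau$ because $2\lambda\ge\ell+1$. ∎

Theorem 1 limits how far the Markov chain of Ref. [2] can be compressed. Suppose that a hidden Markov model with $J$ states reproduces the law of the outcome sequence from every initial $\mu$-path, given a suitable initial distribution. These laws then span a space of dimension at most $J$. Laws belonging to distinct templates are mutually singular, and hence linearly independent. At the horizons of Theorem 1, therefore,
$$J\ge2^{\tau/(2P)-P^2/8}/\tau. \tag{9}$$
At fixed $m$, exponential growth in $\tau$ is unavoidable.

For large $m$ and $\lambda\gg P^2$, the classes can also be told apart by a correlation function of range $m+2$. Let $x_t$ be the outcomes and $(Sx)_t=x_{t-1}$, with the convention that $h(S)x=0$ along $U^*$. Put
$$\chi[t]=(-1)^{((1+S)h(S)x)_t}. \tag{10}$$
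This is a product of signs of the attendance at some of the times $t-m-1,\dots,t$. It equals 1 along both $U^*$ and $V^*$. Along the two cycles of a different primitive polynomial $h'$, which exists for $m\ge3$, the exponent is a non-zero solution of the recurrence of $h'$. There $\chi$ sums to $-1$ over each cycle.

For the template with $b=0$, a run consists of complete traversals of the two cycles, up to changes in a fraction $O(1/P+P^2/\lambda)$ of the steps. These changes come from the loops, the bypasses and the $2\lambda_0$ original laps. The time average of $\chi$ is thus $1-O(1/P+P^2/\lambda)$ in the class built from $h$, and $O(1/P+P^2/\lambda)$ in the class built from $h'$. Both classes exist for the same $\Omega$ with probability at least $1-2\eta$.

These classes have positive weight under the uniform distribution of initial $\mu$-paths used in Eq. (17) of Ref. [2]. In a narrower band we can also treat the usual start from zero scores.

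**Theorem 2.** Fix an initial history. With probability at least $1-\eta$ over $\Omega$, the following holds for all $\lambda\ge1$ and all $\ell\ge0$ with $\ell(\ell-1)\le P-5$. There are at least $2^\lambda/\lambda\ge2$ locked classes that the game started from zero scores enters with positive probability.

*Proof.* By symmetry, assume that the initial history $\mu_0$ lies on $U^*$. Let $\ell_*$ be the largest admissible $\ell$, and note that $\ell_*\le P/2-2$.

Call a non-constant history $\nu$ *bad* if one of the two walks that change between $U^*$ and $V^*$ at $\nu$ has a return of at most $\ell_*$ steps. This requires
$$F^{-i}\nu=\bar F^{j}\nu\quad\text{or}\quad\bar F^{-i}\nu=F^{j}\nu,\qquad i,j\ge1,\quad i+j\le\ell_*. \tag{11}$$
Each equation is affine in $\nu$, with linear part $F^{-i}(I+F^{i+j})$. This is invertible because $F^{i+j}$ fixes no non-zero vector. So at most $\ell_*(\ell_*-1)\le P-5$ histories are bad, and at least three are not. Among these, two histories $\nu,\nu'$ have positions along $U^*$, counted from $\mu_0$, that differ by at most $P/2-1$.

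Let $E$ be the circuit that follows $U^*$ from $\mu_0$ to $\nu$, goes once around $V^*$, and then completes $U^*$. Define $E'$ in the same way using $\nu'$. In any concatenation of $E$ and $E'$, changes of cycle are at least $P/2$ steps apart. Every word of $\lambda$ letters in $\{E,E'\}$ therefore defines a template $W$ of spacing $\ell_*+1$. The template determines the word up to rotation, so at least $2^\lambda/\lambda$ of these templates are distinct.

Inserting each loop once turns $E$ and $E'$ into Euler circuits of the whole graph. Along any succession of these circuits from zero scores, every step obeys Eq. (3), and all $|q_\nu|\le1$. If the at most $4P$ pairs involved are regular, the game follows any prescribed word for its first $\tau$ steps with positive probability. Its $\mu$-path then lies in $\mathcal C(W)$.

The owed segments come from the four walks that change cycle at $\nu$ or $\nu'$. These have at most $6P^2$ segments of at most $P/2-1$ edges. Including loop debts and the opening steps, fewer than $3P^6$ pairs are needed. Lemmas 1(a) and 2 complete the proof. ∎

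We finish with the converse, which applies to all locked classes, however they arise.

**Theorem 3.** Suppose that all pairs are regular, which for fixed $m$ has probability tending to 1 as $N\to\infty$. Then the THMG has no locked class at any horizon with $P\le\ell\le2P-1$.

*Proof.* Consider a locked class. By regularity, it has no ties at non-constant histories. Resolve every other tie in favour of the loop. This defines a map from the class into itself. Choose a periodic orbit of the map, and regard it as an infinite periodic walk $X$.

The walk $X$ uses every edge. Indeed, an unused edge has count zero, so it would be taken at a visit to its source unless it were an exit. An unused exit at a visited history would leave $X$ on one loop for ever, contradicting Eq. (3). So $X$ uses both edges out of every history it visits, and the graph is strongly connected.

*Step 1: a common maximum count.* For non-constant $\nu$, put $\kappa_\nu=\max_xc(\nu,x)$. Neither deleting an edge nor appending a strictly less used one can raise $\kappa_\nu$. It is therefore constant on the orbit, including the intermediate paths of $\tau+1$ edges.

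Since $q_\nu$ takes both signs and changes in unit steps, some segment of $\tau$ or $\tau+1$ edges leaves $\nu$ exactly $2\kappa_\nu$ times. If both predecessors $\nu',\nu''$ of $\nu$ are non-constant, shifting this segment back by one step gives $2\kappa_\nu\le\kappa_{\nu'}+\kappa_{\nu''}$. Otherwise there is a bypass edge $\nu'\to\nu$. Visits to $\nu'$ and $\nu$ then alternate, so $2\kappa_\nu-1\le2\kappa_{\nu'}$.

In both cases, if $\kappa$ is maximal at $\nu$, it is also maximal at the predecessor of $\nu$ on the tour $U$. Hence all $\kappa_\nu$ equal one integer $M\ge1$. Define debts by $d(e)=M-c(e)$. At a non-constant history, debts are non-negative, at most one outgoing edge is owed, and the game always takes an owed edge.

*Step 2: the loop-erased walk is balanced.* Suppose that the debts at a non-constant $\nu$ total $j$. The next $j$ departures from $\nu$ all use the owed edge. Together with the departures in the $\mu$-path, they make $2M$ consecutive departures, $M$ by each edge. Every departure begins some $\mu$-path, so this holds for any $2M$ consecutive departures from $\nu$. In particular, the departures from $\nu$ have period $2M$.

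Let $W=(w_i)$ be $X$ with its loops erased. We adapt the argument for Eulerian walkers in Ref. [15]. Let $\Lambda_i$ be the length of the longest segment starting with $w_i$ that uses no edge more than $M$ times. At its final history, every outgoing non-loop edge has been used $M$ times. In-degrees equal out-degrees, so the segment must have started at that history. By the periodicity of departures, $w_{i+\Lambda_i}=w_i$.

It follows that $\Lambda_{i+1}\ge\Lambda_i$. As $W$ is periodic, $\Lambda_i$ is constant and is a period of $W$. Every history starts some such segment, so this period uses each non-loop edge $M$ times and has length $L=(2P-2)M$.

*Step 3: all debts are non-negative.* Write the loop-erased $\mu$-path as $w_{i+k-L},\dots,w_{i-1}$. At a non-constant current history $w_i$ is owed, so $k\ge1$. A step lowers $k$ by at most one, and does not lower it when a loop is taken. Hence $k\ge0$ always, and the non-loop debts are given by the owed segment $w_i,\dots,w_{i+k-1}$.

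Suppose that a loop is taken without being owed. Then the loop and its exit both have debt zero, so $k=0$ and the $\mu$-path begins at the same constant history. This is a tie, so the state obtained by taking the exit also belongs to the class. Its current history is non-constant and has both outgoing counts equal to $M$, which is a forbidden tie.

Loops are therefore taken only when owed. Since both are taken on the orbit, their debts are never negative. Some edge is always owed, so the total debt satisfies
$$D=2PM-\tau\ge1. \tag{12}$$

*Step 4: the owed segment never leaves a history twice.* Suppose that it does. It leaves each history by only one edge, so its last $\gamma$ edges form a simple cycle $C$, for some $\gamma<k$. We claim that the following property then persists: the last $\gamma$ edges of the owed segment form $C$, and either $k>\gamma$, or $k=\gamma$ and the current history is constant with its loop owed. There are three cases.

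* Let $k>\gamma$, with a non-loop edge deleted. Then $k$ does not decrease. The deleted edge leaves the same history as an edge of $C$ that is still owed, so it equals that edge.
* Let $k>\gamma$, with a loop deleted. That loop is now owed. If $k$ falls to $\gamma$, the owed segment is closed, so the current history is the history of that loop.
* Let $k=\gamma$. The exit has debt one, so the loop is taken. The $\mu$-path begins at the current history. Deleting the loop restores the same situation, while deleting the exit extends the owed segment along $C$ and gives $k=\gamma+1$.

Thus $W$ follows $C$ for ever, contradicting Step 2.

*Step 5: averaging.* All non-loop edges have the same frequency $\rho$ in $X$, and hence the same mean debt $M-\rho\tau$. By Step 4, the two debts at a non-constant history sum to at most one. This mean debt is therefore at most $\frac12$.

Whenever $X$ takes an exit, $0\le d(\text{loop})<d(\text{exit})\le1$. The $\mu$-path then contains $M$ copies of that loop and $M-1$ copies of its exit, so these loops belong to the last $M$ stays at that history. Any $M$ consecutive stays thus contain at least $M$ loops. Each loop has frequency at least $\rho$, and mean debt at most $\frac12$.

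Summing over all $2P$ edges gives $D\le P$. Comparing Eqs. (1) and (12), we obtain $\ell=D-1\le P-1$. ∎

## 5 Conclusion

For typical crowded populations with two strategies from the full space and $m\ge3$, each peak of the THMG with $\lambda\ge P^2/8$ lies at the end of a band of at least $P/2-1$ horizons with locked classes. Inside the classes we construct, coin tosses alter only the lengths of long runs, and the rest of the outcome sequence is retained for ever. As $N\to\infty$ at fixed $m$, the band contains at most $P$ horizons, so for large $m$ its width is determined to within a factor of about two.

Several questions remain. We have not decided whether locked classes exist for $P/2-1\le\ell\le P-1$, nor whether the chain is ergodic for $\ell\ge P$. We have proved accessibility from zero scores only for $\ell$ up to about $\sqrt P$, and the probability of entering our classes may be very small. Finally, we have not shown that the volatility differs between classes, so our results are compatible with the close agreement between theory and simulation found in Ref. [2].

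## References

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] M.L. Hart, P. Jefferies and N.F. Johnson, *Dynamics of the Time Horizon Minority Game*, cond-mat/0102384.

[3] J.B. Satinover and D. Sornette, *Cycles, determinism and persistence in agent-based games and financial time-series*, arXiv:0805.0428.

[4] P. Jefferies, M.L. Hart and N.F. Johnson, *Deterministic Dynamics in the Minority Game*, cond-mat/0103259.

[5] G. Acosta, I. Caridi, S. Guala and J. Marenco, *The Full Strategy Minority Game*, Physica A **391**, 217 (2012).

[6] K. Wawrzyniak and W. Wislicki, *Mesoscopic approach to minority games in herd regime*, arXiv:1112.0210.

[7] D. Challet, A. De Martino, M. Marsili and I. Perez Castillo, *Minority games with finite score memory*, cond-mat/0407595.

[8] G. Tesler, *Multi de Bruijn Sequences*, arXiv:1708.03654.

[9] Y.M. Chee, T. Etzion, H.M. Kiah, A. Vardy, V.K. Vu and E. Yaakobi, *Constrained de Bruijn Codes: Properties, Enumeration, Constructions, and Applications*, arXiv:2005.03102.

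[10] T.-N. Le, *Locally self-avoiding eulerian tours*, arXiv:1611.07486.

[11] S.W. Golomb, *Shift Register Sequences* (Holden-Day, 1967).

[12] J. Mykkeltveit and J. Szmidt, *On cross joining de Bruijn sequences*, Contemp. Math. **632** (2015).

[13] A. Bouchet, *Greedy algorithm and symmetric matroids*, Math. Programming **38**, 147 (1987).

[14] W. Wenzel, *Δ-matroids with the strong exchange conditions*, Appl. Math. Lett. **6**, 67 (1993).

[15] V.B. Priezzhev, D. Dhar, A. Dhar and S. Krishnamurthy, *Eulerian Walkers as a model of Self-Organised Criticality*, cond-mat/9611019.
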